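# Worst-Case Delay and the Need for Soft Decisions in Linear-Memory Randomized Scheduling

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The linear-memory randomized scheduling policy (LM-RSP) of Lotfinezhad, Liang and Sousa compares a random candidate with the previous schedule through a soft decision with parameters $\rho$ and $\alpha$. It stabilizes a fraction $\theta$ of the capacity region. At distance $\epsilon$ from this fraction, its known backlog bound grows as $1/(\rho\alpha\delta^5r^2\epsilon^4)$, where $r$ is the channel transition probability and $\delta$ is the probability of a $(1-\zeta)$-optimal candidate. We study how far these results can be improved, assuming bounded arrivals, $\alpha\le1$, $r\le1/2$, and candidate distributions that are Lipschitz in the queue direction. For a fixed number of independent ON/OFF channels, we prove the bound $O(1/(\rho\alpha r^2\epsilon))$ uniformly in $\delta$. A two-link network with coupled rates and $\delta=r/100$ attains this order whenever $\rho\le1/4$ and $\epsilon$ is small but at least $\max(r,\rho\alpha)$. With the other parameters fixed, the worst-case backlog on ON/OFF channels is polynomial in the number of links if $\rho\ge\zeta$, and can be exponential if $\rho<\zeta$. Finally, we give three-link networks with i.i.d. channels in which $\theta$ is arbitrarily close to one, yet exact comparisons cause instability at an arbitrarily small fraction of capacity.**

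## I. INTRODUCTION

Maximum weight scheduling stabilizes a wireless network whenever stability is possible [2], but it solves a difficult optimization problem in every time-slot. The pick-and-compare principle [3] avoids this cost. A randomized algorithm $A$ proposes a schedule, and the network keeps the better of this candidate and its previous schedule.

Lotfinezhad, Liang and Sousa [1] analyzed this principle on time-varying channels. Their policy, LM-RSP, makes a *soft* comparison: it randomizes when the two weights are close, with closeness set by parameters $\rho$ and $\alpha$. They proved that LM-RSP stabilizes the interior of $\theta\Gamma$. Here $\Gamma$ is the capacity region, and $\theta$ is computed from a system whose queue-lengths are frozen.

They also bounded the backlog. Suppose the $N$ links have independent two-state channels with transition probability $r\le1/2$, and $A$ finds a $(1-\zeta)$-optimal schedule with probability at least $\delta$. For bounded arrivals, a sufficiently smooth $A$, and $\rho>2\zeta$, Corollary 5 of [1] bounds the mean backlog at input rate $\mathbf a\in(\theta-\epsilon)\Gamma$ by
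$$O\Big(\frac{N^{4.5}\ln^2N}{\rho\alpha\delta^5r^2\epsilon^3}+\frac{N^{5}\|\mathbf a\|\ln^2N}{\rho\alpha\delta^5r^2\epsilon^4}\Big).\tag{1}$$

The soft decision was introduced mainly to make the analysis work. This raises three questions:

- *Does the stability guarantee survive when comparisons are exact?*
- *Are the factors $1/(\rho\alpha)$ and $1/r^2$ real, although the channels mix in time of order $1/r$?*
- *Is a condition such as $\rho>2\zeta$ needed for polynomial delay?*

We answer these questions in the worst case over networks and algorithms $A$.

*First*, the guarantee fails for exact comparisons. For every $\eta>0$, there is a three-link network with $\theta\ge1-\eta$, however small $\rho$ and $\alpha$ are, in which exact comparisons are unstable at a rate in $\eta\Gamma$ (Theorem 1).

*Second*, for Lipschitz algorithms $A$ we improve (1) to
$$O\Big(\frac{N^{2.5}}{\rho\alpha\delta\epsilon}\Big(\frac1\delta+\frac{\ln 2N}{r}\Big)\Big).$$
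For a fixed number of ON/OFF links we also obtain $O(1/(\rho\alpha r^2\epsilon))$, whatever the value of $\delta$ (Theorem 2 and Corollary 1). Our main result is a two-link network with $\delta=r/100$ that matches both bounds in $\rho$, $\alpha$, $r$ and $\epsilon$ simultaneously (Theorem 3). It requires $\rho\le1/4$, $\alpha\le1$, and small $\epsilon\ge\max(r,\rho\alpha)$.

*Third*, the threshold for polynomial delay on ON/OFF channels is exactly $\rho=\zeta$. Below it, the backlog can be exponential in $N$ at a constant distance from the boundary of $\theta\Gamma$ (Theorem 4).

The networks of Theorems 1 and 3 use the general rate functions allowed in [1], and are not conflict-graph networks. The network of Theorem 4 has no interference.

Section II discusses earlier work, and Sections III and IV specify the model and the policy. Sections V and VI state the results on stability and delay. Section VII relates them, and Section VIII concludes. Proofs are collected in the appendices.

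## II. RELATED WORK

Pick-and-compare scheduling with exact comparisons is throughput optimal on time-invariant channels [3]. In an input-queued switch, it even matches the heavy-traffic backlog of maximum weight scheduling [5]. On fading channels, throughput optimality can be recovered by storing a schedule for every channel state [4]. The closest work to ours is [1], from which we take the model, the policy and the fraction $\theta$. We know of no later improvement of (1) throughout $\theta\Gamma$, and of no matching lower bound.

Related phenomena have been studied for other policies. Shah, Tse and Tsitsiklis [6] give complexity-theoretic obstacles to low delay. Our lower bounds are unconditional but concern one policy. Ghaderi, Borst and Whiting [7] show that aggressive queue-based random access can be unstable on static channels, contrary to what time-scale separation suggests. There, the schedule process slows down as the queues grow. In our examples, its mixing time is bounded uniformly in the queue-lengths. Random access over time-varying channels is analyzed in [8].

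Our upper bound corrects a quadratic Lyapunov function by the solution of a Poisson equation. This is a standard method in stochastic approximation [9], and the perturbation identity behind it is classical [10]. Our lower bound on two links exploits an effect similar to the bias of constant-step stochastic approximation with parameter-dependent Markov noise, studied by Allmeier and Gast [11]. Their expansion concerns a fixed smooth model. We need a bias of known sign, with estimates that are uniform as the model varies and that also hold for short queues. We obtain these by coupling.

## III. SYSTEM MODEL

### A. Queueing

There are $N$ links, a stationary finite-state Markov channel $\mathbf s(t)$, and a finite set of schedules. Schedule $\mathbf I(t)$ offers the rates $\mathbf D(t)=\mathbf D(\mathbf s(t),\mathbf I(t))$. Arrivals $\mathbf A(t)$ are i.i.d., independent of the channel, and have mean $\mathbf a$. Rates and arrivals lie in $\{0,\dots,B\}^N$. The queues start empty and satisfy
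$$\mathbf X(t+1)=(\mathbf X(t)-\mathbf D(t))^++\mathbf A(t).$$
We write $\|\cdot\|$ for the Euclidean norm and put $G=B\sqrt N$. The mean backlog is
$$Q=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\|\mathbf X(t)\|_1,$$
and the average delay is $Q/\|\mathbf a\|_1$.

The capacity region $\Gamma$ is the downward closure of $\sum_{\mathbf s}\pi(\mathbf s)\operatorname{conv}\{\mathbf D(\mathbf s,\mathbf I)\}_{\mathbf I}$, where $\pi$ is the channel law. Taking the downward closure amounts to allowing links to be muted. Define
$$\Upsilon(\mathbf X)=\mathbb E\max_{\mathbf I}\mathbf X\cdot\mathbf D(\mathbf s,\mathbf I),\qquad \nu=\min_l\mathbb E\max_{\mathbf I}D_l(\mathbf s,\mathbf I),$$
and assume $\nu>0$. Then $\Upsilon(\mathbf X)\ge\nu\|\mathbf X\|_1/N$, and $\mathbf X\cdot\mathbf a\le\Upsilon(\mathbf X)$ for $\mathbf a\in\Gamma$.

### B. Channel State Process

The channels are *two-state* if the links have independent states $s_l\in\{g,b\}$, each changing with probability $r\le1/2$ per slot. They are *ON/OFF* if, in addition, $D_l(\mathbf s,\mathbf I)=0$ whenever $s_l=b$. The rate of a good link may depend on the whole pair $(\mathbf s,\mathbf I)$.

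## IV. SCHEDULING POLICY

### A. The Randomized Algorithm

In slot $t$, algorithm $A$ draws a candidate from a law $\mu_{\mathbf X(t),\mathbf s(t)}$. The *weight* of a schedule $\mathbf I$ is $\mathbf X\cdot\mathbf D(\mathbf s,\mathbf I)$.

**Property 1.** *For all $\mathbf X$ and $\mathbf s$, the candidate has at least $1-\zeta$ times the maximum weight with probability at least $\delta$.*

**Property 2.** *The law $\mu_{\mathbf X,\mathbf s}$ is unchanged by positive scaling of $\mathbf X$. For $\mathbf X\ne0$,*
$$d_{TV}(\mu_{\mathbf X,\mathbf s},\mu_{\mathbf X',\mathbf s})\le L\|\mathbf X-\mathbf X'\|/\|\mathbf X\|.$$

Property 2 is a Lipschitz form of the continuity property in [1]. For $L=O(\sqrt N/(\rho\alpha))$, it implies the smoothness hypothesis under which (1) was proved. An algorithm that ignores the queues has $L=0$.

### B. Soft and Exact Comparisons

Let $w$ and $w'$ be the current weights of the candidate and of the *incumbent* $\mathbf I(t-1)$. LM-RSP adopts the candidate with probability $f(\varphi)$, where
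$$\varphi=\frac{w-w'}{\max(w,w')+\alpha\|\mathbf X(t)\|},\qquad f(\varphi)=\min\Big\{1,\Big(\frac12+\frac{\varphi}{2\rho}\Big)^+\Big\}.$$
Otherwise it keeps the incumbent. Here $0<\rho<1$ and $0<\alpha\le1$, and $\varphi=0$ when $\mathbf X(t)=0$. The initial schedule is drawn by $A$.

The *exact rule* always keeps the schedule of larger weight, and breaks ties arbitrarily.

## V. STABILITY REGION

### A. Key Definitions

We use two time constants. Let $T$ bound the mean meeting time of two copies of the channel under a Markovian coupling, from any two initial states.

Let $K_{\mathbf X,\mathbf s}(\mathbf I,\cdot)$ be the law of the new schedule given the incumbent $\mathbf I$. Suppose that
$$K_{\mathbf X,\mathbf s}(\mathbf I,\cdot)\ge\gamma(\mathbf s)\,\xi_{\mathbf X,\mathbf s}(\cdot)\quad\text{for all }\mathbf X,\mathbf s,\mathbf I,\tag{2}$$
for some probability laws $\xi_{\mathbf X,\mathbf s}$. Mark each slot $t$ independently with probability $\gamma(\mathbf s(t))$. Let $\tau\ge1$ bound the mean time to the next marked slot, from any channel state. Thus $\tau$ measures how long the policy remembers its incumbent. We assume $\tau,T<\infty$, as holds in all our examples.

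If the queue vector is frozen at $\mathbf X$, then $\omega=(\mathbf s,\mathbf I)$ is a finite Markov chain with kernel $P_{\mathbf X}$. Two copies can be coupled in mean time at most $T+\tau$, so its stationary law is unique. Let $\bar{\mathbf D}(\mathbf X)$ be its stationary mean rate, and set
$$\theta=\inf_{\mathbf X\ne0}\frac{\mathbf X\cdot\bar{\mathbf D}(\mathbf X)}{\Upsilon(\mathbf X)}.\tag{3}$$

This is the fraction in [1, eq. (26)]. That formula takes the maximum of the ratio in (3) and another term, but the other term is never larger. Indeed, the chosen weight is at least $(1-\rho)\max(w,w')-\rho\alpha\|\mathbf X\|$. Thinning the event in Property 1 to conditional probability exactly $\delta$ gives
$$\mathbf X\cdot\bar{\mathbf D}(\mathbf X)\ge(1-\rho)\big[\delta(1-\zeta)\Upsilon(\mathbf X)+(1-\delta)\mathbb Ew'\big]-\rho\alpha\|\mathbf X\|.$$
The claim follows by rearranging and using $\Upsilon(\mathbf X)\ge\nu\|\mathbf X\|/\sqrt N$.

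### B. Theorem on Exact Comparisons

**Theorem 1.** *For every $\eta\in(0,1/2)$, there are a three-link network with an i.i.d. three-state channel, and an algorithm $A$ with $\zeta=L=0$ and $\delta>0$, such that:*

(a) *For all $\rho\le1/4$ and $\alpha\le1$, LM-RSP has $\theta\ge1-\eta$.*

(b) *For some deterministic arrivals with $\mathbf a\in\eta\Gamma$, the exact rule has $\liminf_t\mathbb E\|\mathbf X(t)\|_1/t\ge1/2$, however it breaks ties.*

*Proof.* See Appendix A. $\square$

### C. Insights

In this example, the inefficient schedule lets one queue grow, and that queue then protects it in later comparisons. The efficient schedule drains the same queue and loses the protection. Under the exact rule, two packets decide the outcome, however large the other queues are. Freezing the queues hides this feedback. A soft decision suppresses it, but only when $\|\mathbf X\|$ is large. The next section determines how large.

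## VI. DELAY PERFORMANCE

### A. Upper Bound

**Theorem 2.** *Suppose Property 2 holds and $\mathbf a\in(\theta-\epsilon)\Gamma$ with $\epsilon>0$. With $\Lambda=L+2G/(\rho\alpha)$, LM-RSP satisfies*
$$Q\le\frac{5B^2N^2\Lambda\,\tau(\tau+T)}{\nu\epsilon}.$$

*Proof.* See Appendix A. $\square$

We now specialize to two-state channels. Each link can be viewed as redrawing its state uniformly with probability $2r$ per slot. Two copies agree once every link has been redrawn, so we may take $T=O(\ln(2N)/r)$.

There are two ways to bound $\tau$. First, every weight is at most $G\|\mathbf X\|$. A candidate as in Property 1 therefore has $\varphi\ge-\zeta G/(G+\alpha)$ against every incumbent. For $\rho\ge\zeta$, condition (2) then holds with the constant
$$\gamma=\frac\delta2\max\Big\{1-\frac\zeta\rho,\ \frac{\alpha}{2G}\Big\},\tag{4}$$
and $\tau=1/\gamma$.

Second, on ON/OFF channels all weights vanish when every link is bad. We may take $\gamma(\mathbf s)=1/2$ in that state and zero elsewhere. From any start, that state has probability at least $2^{-N-1}$ after $k=\lceil\ln(2N)/(2r)\rceil$ slots. Hence we may take $\tau=2^{N+2}k$.

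**Corollary 1.** *Consider two-state channels, with $B$ and $1/\nu$ bounded, $L=O(\sqrt N/(\rho\alpha))$, and $\mathbf a\in(\theta-\epsilon)\Gamma$.*

(a) *If Property 1 holds with $\rho\ge\zeta$, then with $\gamma$ as in (4),*
$$Q=O\Big(\frac{N^{2.5}}{\rho\alpha\gamma\epsilon}\Big(\frac1\gamma+\frac{\ln2N}{r}\Big)\Big).$$
*In particular, $\gamma\ge\delta/4$ when $\rho>2\zeta$.*

(b) *If the channels are ON/OFF, then for all $\delta$ and $\zeta$,*
$$Q=O\Big(\frac{4^NN^{2.5}\ln^2(2N)}{\rho\alpha r^2\epsilon}\Big).$$

### B. A Matching Lower Bound on Two Links

Write the channel state as $s_1s_2$. There are five schedules, with the following rate vectors.

| Schedule | $bb$ | $bg$ | $gb$ | $gg$ |
|---|---|---|---|---|
| lo | $(0,0)$ | $(0,4)$ | $(8,0)$ | $(0,0)$ |
| mid | $(0,0)$ | $(0,4)$ | $(8,0)$ | $(1,4)$ |
| hi | $(0,0)$ | $(0,4)$ | $(8,0)$ | $(2,8)$ |
| alt | $(0,0)$ | $(0,4)$ | $(0,0)$ | $(1,4)$ |
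| top | $(0,0)$ | $(0,4)$ | $(0,0)$ | $(3,12)$ |

Thus $\Gamma=[0,11/4]\times[0,4]$. Let $\delta=r/100$. Algorithm $A$ ignores the queues and acts as follows:

- If $s_1=b$, it proposes lo or hi with equal probability.
- In state $gb$, it proposes mid with probability $\delta$, and alt otherwise.
- In state $gg$, it proposes top with probability $\delta$, and lo otherwise.

Properties 1 and 2 hold with $\zeta=L=0$. Arrivals at link 1 are Bernoulli with mean $3/4$. Arrivals at link 2 are independent of these, take values in $\{1,3\}$, and have mean $4(\theta-\epsilon)$.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. If $\rho\le1/4$, $\alpha\le1$ and $\max(r,\rho\alpha)\le\epsilon\le\epsilon_0$, then these arrivals are well defined, $\mathbf a\in(\theta-\epsilon)\Gamma$, and*
$$Q\ge\frac{c}{\rho\alpha r^2\epsilon}.$$

*Proof.* See Appendix A. $\square$

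The total input rate lies between 1 and 4, so the delay has the same order as $Q$. Corollary 1(b) now gives the following.

**Corollary 2.** *Fix parameters in the range of Theorem 3. Over all two-link ON/OFF networks with $B\le12$ and $\nu\ge1$, all algorithms with $L\le1/(\rho\alpha)$, and all arrivals with $\mathbf a\in(\theta-\epsilon)\Gamma$, the supremum of $Q$ is $\Theta(1/(\rho\alpha r^2\epsilon))$.*

The two factors of $1/r$ have different origins. Since alt is proposed in almost every $gb$ slot, an acceptance probability of order $r$ already matters. That probability changes by order $r$ when $X_1$ moves by order $r\rho\alpha X_2$. Meanwhile, $X_1$ moves by order $1/r$ between channel transitions. The proof shows that link 2 loses service in proportion to the ratio $1/(\rho\alpha r^2X_2)$ of these two distances. Its queue grows until the loss falls to order $\epsilon$.

### C. The Threshold for Polynomial Delay

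By Corollary 1(a), the backlog is polynomial in $N$ whenever $\rho\ge\zeta$. This condition cannot be weakened.

**Theorem 4.** *Fix $0<\rho<\zeta<1$ and $\alpha\le1$. There are constants $\delta,\epsilon,L,c>0$ such that the following holds for all large $N$. On $N$ non-interfering unit-rate ON/OFF links with $r=1/2$, some algorithm with Properties 1 and 2, and some Bernoulli arrivals with $\mathbf a\in(\theta-\epsilon)\Gamma$, give $Q\ge e^{cN}$.*

*Proof.* See Appendix A. $\square$

Corollary 1(b) shows that growth of the form $e^{\Theta(N)}$ is the worst possible here.

## VII. JOINT THROUGHPUT-DELAY PERFORMANCE

The explicit throughput guarantees in [1] improve as $\rho$ and $\alpha$ decrease, while (1) deteriorates. Our results show that the deterioration can be a property of the policy. In the two-link network, $\theta$ stays within $O(\epsilon)$ of $101/201$, while the delay grows as $1/(\rho\alpha)$. By Theorem 1, passing to exact comparisons can lose almost all of the throughput. By Theorem 4, reducing $\rho$ below the approximation error of $A$ can already make the delay exponential.

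The effect of slow fading depends on $\delta$. For fixed $\delta$ and $\rho\ge\zeta$, Corollary 1(a) replaces $1/r^2$ by $1/r$. No policy does better on ON/OFF channels, since a bad period lasts $1/r$ slots on average. For throughput, however, it is observed in [1] that $\delta$ need only be of the same order as $r$. Theorem 3 shows that at this operating point the delay can be quadratic in $1/r$.

## VIII. CONCLUSION

We have determined the worst-case order of the backlog of LM-RSP on two ON/OFF links in the range of Theorem 3. We have also located the threshold for polynomial delay on ON/OFF channels, and shown that the stability guarantee $\theta\Gamma$ can fail without soft decisions. We have not determined the best power of $N$ in Corollary 1(a), or the order of the backlog for $\epsilon<\max(r,\rho\alpha)$. It is also open whether Theorems 1 and 3 have analogues on conflict graphs.

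## APPENDIX A: PROOFS OF THE THEOREMS

The lemmas used here are proved in Appendix B. We also use the following observation. If $Q<\infty$, the time-averaged laws of the Markov chain $(\mathbf X,\mathbf s,\mathbf I)$ are tight. Any limit point is stationary, is supported on reachable states, and has $\mathbb E\|\mathbf X\|_1\le Q$ by Fatou's lemma. We prove Theorems 3 and 4 under such a law.

### Proof of Theorem 1

Take an integer $M\ge6/\eta$, and put $q=M^{-2}$ and $\delta=q/(8M)$. The channel states $0,1,2$ have probabilities $\pi_0=1-q-Mq$, $q$ and $Mq$. Note that $\pi_0\ge1-2/M$. There are two schedules.

| Schedule | State 0 | State 1 | State 2 |
|---|---|---|---|
| full | $(M,M,M)$ | $(1,2,0)$ | $(0,3,0)$ |
| weak | $(0,2,0)$ | $(0,3,0)$ | $(1,2,0)$ |

The *default* candidate is weak in states 0 and 1, and full in state 2. Algorithm $A$ proposes the default with probability $1-\delta$, and the other schedule otherwise. Thus $\zeta=L=0$, and we may take $T=1$ and $\tau=2/\delta$.

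*(a)* Freeze $\mathbf X\neq0$. In state 0, a comparison of the two schedules has $|\varphi|\ge(M-2)/(M+1)\ge\rho$, so full wins. In states 1 and 2, the default has rates $(0,3,0)$ and the other schedule has rates $(1,2,0)$. The default therefore wins with the same probability $p$ in both states.

The schedule is a two-state Markov chain. Its transition probabilities $x$, from full to weak, and $y$, from weak to full, satisfy
$$x\le q(1-\delta)p+Mq\delta,\qquad y\ge Mq(1-\delta)p+\pi_0\delta .$$
Hence $x\le2y/M$, and the incumbent is full with stationary probability at least $1-2/M$. It follows that $\mathbf X\cdot\bar{\mathbf D}(\mathbf X)\ge(1-2/M)\pi_0M\|\mathbf X\|_1$. Since $\Upsilon(\mathbf X)\le M\|\mathbf X\|_1$, we obtain $\theta\ge1-4/M$.

*(b)* Let $\mathbf A(t)=(1,2,3)$, which lies in $(6/M)\Gamma$. For $t\ge1$ we have $X_1(t)\ge1$ and $X_2(t)=2$. In states 1 and 2, the weight of the default minus that of the other schedule is therefore $2-X_1(t)$.

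Follow the pair $(\mathbf I(t-1),X_1(t))$, and call $\{\text{weak},\,X_1\ge3\}$ the *trap*. Schedule weak never lets $X_1$ decrease, so leaving the trap requires a non-default candidate. The expected number of entries into the trap in $n$ slots is thus at most $\delta n+1$.

We bound the expected number of slots, out of $n$, with incumbent full.

- From $(\text{full},1)$, states 1 and 0 in succession, with default candidates, lead into the trap. This has probability at least $q/2$. So $(\text{full},1)$ is visited at most $2\delta n/q+O(1)$ times on average.
- From $\{\text{full},\,X_1\le M\}$, state 0 leads to $(\text{full},1)$. So this set is visited at most $4\delta n/q+O(1)$ times on average.
- From $\{\text{full},\,X_1>M\}$, state 0 removes $M$ packets from queue 1. Only $n$ packets arrive there, so this set is visited at most $2n/M$ times on average.

Link 3 is served only by full, at rate at most $M$. Its expected service is at most $(4M\delta/q+2)n+O(1)=5n/2+O(1)$, while it receives $3n$ packets. $\square$

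### Proof of Theorem 2

Fix a state $\omega_*$, and let $\mathbf h_{\mathbf X}$ solve the Poisson equation
$$\mathbf h_{\mathbf X}-P_{\mathbf X}\mathbf h_{\mathbf X}=\mathbf D-\bar{\mathbf D}(\mathbf X),\qquad\mathbf h_{\mathbf X}(\omega_*)=0.\tag{5}$$
Put $F_{\mathbf X}=\mathbf X\cdot\mathbf h_{\mathbf X}$ and $\omega_t=(\mathbf s(t),\mathbf I(t))$. Define
$$V(t)=\tfrac12\|\mathbf X(t)\|^2-F_{\mathbf X(t)}(\omega_t).$$
By Lemma 1, $V$ is bounded below.

Write $\mathbf X=\mathbf X(t)$ and $\mathbf X'=\mathbf X(t+1)$. Then $\|\mathbf X'-\mathbf X\|\le G$, and
$$\tfrac12\|\mathbf X'\|^2-\tfrac12\|\mathbf X\|^2\le G^2+\mathbf X\cdot(\mathbf A(t)-\mathbf D(t)).$$
Given $\mathbf X'$ and $\omega_t$, the state $\omega_{t+1}$ has law $P_{\mathbf X'}(\omega_t,\cdot)$. So (5) gives
$$\mathbb EF_{\mathbf X'}(\omega_{t+1})=\mathbb E\big[F_{\mathbf X'}(\omega_t)-\mathbf X'\cdot(\mathbf D(t)-\bar{\mathbf D}(\mathbf X'))\big].$$
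Consequently,
$$\mathbb E[V(t+1)-V(t)]\le G^2+\mathbb E\big[\mathbf X'\cdot(\mathbf a-\bar{\mathbf D}(\mathbf X'))+(\mathbf X'-\mathbf X)\cdot(\mathbf D(t)-\mathbf a)+(F_{\mathbf X}-F_{\mathbf X'})(\omega_t)\big].$$
By (3), the first term in brackets is at most $-\epsilon\Upsilon(\mathbf X')$. The second is at most $G^2$. By Lemma 1, the third is at most $3G^2\Lambda\tau(\tau+T)$. Therefore
$$\mathbb E[V(t+1)-V(t)]\le5G^2\Lambda\tau(\tau+T)-\frac{\epsilon\nu}{N}\,\mathbb E\|\mathbf X(t+1)\|_1 .$$
Averaging over $t$ proves the theorem. $\square$

### Proof of Theorem 3

Here and in Lemmas 2 and 3, all constants are absolute and $\epsilon_0$ is sufficiently small. The positive constants $c$ and $C$ may change from line to line.

*Step 1: the update rule.* Call lo, mid and hi *loaded*. For $\mathbf X\ne0$, the policy behaves as follows.

- If $s_1=b$, all schedules have the same rates, and the candidate is adopted with probability $1/2$. Call such an adoption a *renewal*.
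- In state $gg$, schedules with different rates have $|\varphi|\ge1/4$, because $X_1+4X_2\ge\|\mathbf X\|$. So a proposal of top is always adopted, and a proposal of lo changes nothing.
- In state $gb$, a loaded incumbent yields to mid with probability $1/2$, and to alt with probability
$$p(\mathbf X)=f\Big(-\frac{8X_1}{8X_1+\alpha\|\mathbf X\|}\Big).$$
Incumbent top yields to either candidate with probability at least $1/2$.

First-step equations show that the mean time to the next renewal is $4$ from $s_1=b$, and $2+1/r$ from $s_1=g$. Both are at most $2/r$.

We next describe $p$. Let $z=X_1/X_2$, $\alpha'=\alpha/8$ and $\psi(z)=z/(z+\alpha'\sqrt{1+z^2})$. Then $p=\frac12(1-\psi(z)/\rho)^+$. The solution $\kappa$ of $\psi(\kappa)=\rho$ lies in $[\rho\alpha',2\rho\alpha']$, and we may assume $\kappa\le1/100$. On $[0,\kappa]$,
$$\psi'(z)=\frac{\alpha'}{\sqrt{1+z^2}\,\big(z+\alpha'\sqrt{1+z^2}\big)^2}\in\Big[\frac1{2\alpha'},\frac1{\alpha'}\Big].$$
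For $X_2>0$, define
$$Z=\kappa X_2,\qquad Y=Z-X_1,\qquad v=Y^+/Z .$$
These estimates show that
$$p\text{ is a function of }v\in[0,1]\text{ that vanishes at }0\text{ and has slope in }[1/4,1].\tag{6}$$

*Step 2: the service of link 2.* Consider a stationary regime with $\mathbf X\neq0$, either frozen or actual. Let $u=\mathbb P(\mathbf s=gg,\mathbf I=\text{top})$ and $u'=\mathbb P(\mathbf s\ne gg,\mathbf I=\text{top})$. Step 1 gives $u'\le(u'+2ru)/2$, so $u'\le2ru$. It also gives
$$u=\delta/4+(1-\delta)\big((1-r)^2u+O(ru')\big).$$
Hence $u=\delta/(4\delta+8r)+O(r)=1/804+O(r)$.

Put
$$\Delta=\mathbb P(\mathbf s=gg,\mathbf I=\text{lo})-\mathbb P(\mathbf s=gg,\mathbf I=\text{hi}).$$
The table of rates yields
$$\mathbb ED_2=2+8u-4\Delta=4\theta_0-4\Delta+O(r),\qquad\theta_0=101/201 .\tag{7}$$

*Step 3: the value of $\theta$.* By Step 1, the frozen kernel is invariant under exchanging lo and hi. So $\Delta=0$ in the frozen system, and $\bar D_2(\mathbf X)=4\theta_0+O(r)$ uniformly in $\mathbf X\ne0$. Taking $\mathbf X=(0,1)$ gives $\theta\le\theta_0+O(r)$.

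For the lower bound, recall that $\Upsilon(\mathbf X)=11X_1/4+4X_2$. If $p(\mathbf X)>0$, then $X_1<\kappa X_2$, and the ratio in (3) is at least $\theta_0-O(r+\kappa)$.

If $p(\mathbf X)=0$, the schedule is loaded except between a proposal of top and the next renewal. Such slots have frequency at most $2\delta/r=1/50$. Thus $\bar D_1\ge8(1/4-1/50)>11\theta_0/4$, and the ratio is at least $\theta_0-O(r)$.

We conclude that $\theta=\theta_0+O(\epsilon)$. In particular, the arrivals are well defined and $\mathbf a\in(\theta-\epsilon)\Gamma$.

By Corollary 1, $Q<\infty$. From now on, consider the actual system in a stationary regime. There $X_2\ge1$ and $\mathbb ED_2\ge a_2$, so (7) gives
$$\Delta\le C\epsilon.\tag{8}$$

*Step 4: a lower bound on $\Delta$.* A *run* is a maximal interval with $s_1=g$. Runs start at rate $r/2$ and have mean length $1/r$. Within a run, neither lo nor hi is ever newly adopted.

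Suppose a run starts with queues $\mathbf X$, channel $\mathbf s$ and incumbent lo. Let $n_{\rm lo}(\mathbf X,\mathbf s)$ be the expected number of its $gg$ slots that use lo. Define $n_{\rm hi}$ in the same way. Both are at most $1/r$.

The bad period preceding a run contains no renewal with probability $\sum_{j\ge1}r(1-r)^{j-1}2^{-j}\le r$. If it contains a renewal, the incumbent at the start of the run is uniform on $\{\text{lo},\text{hi}\}$. It is then also independent of $(\mathbf X,\mathbf s)$, because rates do not depend on the schedule while $s_1=b$. Assigning each slot to the start of its run, stationarity gives
$$\Delta=\tfrac12\mathbb E\big[\mathbf 1_{\{\text{a run starts at }t\}}\,(n_{\rm lo}-n_{\rm hi})(\mathbf X(t),\mathbf s(t))\big]+O(r).\tag{9}$$

Lemma 2 provides a constant $C_0$ such that, with probability at least $7/8$,
$$-C_0/r\le Y\le C_0(rZ+1/r).\tag{10}$$
Let $\mathcal G$ be the event that $\mathbf s(t-1)=bg$ and $\mathbf X(t)$ satisfies (10). Then $\mathbb P(\mathcal G)\ge1/8$. Given $\mathcal G$ and $\mathbf X(t)$, a run starts at $t$ in state $gg$ with probability $r(1-r)$. Applying Lemma 3 in (9), we obtain
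$$\Delta\ge c\,\mathbb E\Big[\mathbf 1_{\mathcal G}\min\Big\{1,\frac1{r^2Z}\Big\}\Big]-Cr .$$

By (8) and $r\le\epsilon$, the expectation is at most $C\epsilon$. Markov's inequality then shows that, with probability at least $1/16$, the minimum is at most $16C\epsilon<1$. On this event,
$$X_2=\frac Z\kappa\ge\frac{c}{\rho\alpha r^2\epsilon}.$$
This proves the theorem. $\square$

### Proof of Theorem 4

*Construction.* Schedules are subsets of links, and *full* denotes the set of all links. Identify $g$ with 1 and $b$ with 0. Choose $\beta\in(1-\zeta,1-\rho)$ and $\lambda\in(\max\{\beta,1/2\},1)$, and put $d=(1-\lambda)/12$.

Each link has independent Bernoulli arrivals of mean $\lambda/2+3d=1/2-3d$. Since $\Gamma=[0,1/2]^N$, we have $\mathbf a\in(1-6d)\Gamma$.

Let $\chi(\mathbf X)=\|\mathbf X\|_1/(\sqrt N\|\mathbf X\|)$, with $\chi(0)=0$. We fix below a constant $\chi_0>0$ depending only on $d$, and an exponentially small $q$.

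Algorithm $A$ proposes full with probability 1 if $\chi\le\chi_0/2$, and with probability $q$ if $\chi\ge\chi_0$. It interpolates linearly between these values. When it does not propose full, it proceeds as follows:

- With probability $dq$, it selects the set of currently good links, called a *decoy*.
- Otherwise, it selects a random set containing each link independently with probability $\beta$.
- It proposes the selected set if that set has at most $\lambda N$ links, and the empty set otherwise.

Since $|\chi(\mathbf X)-\chi(\mathbf X')|\le2\|\mathbf X-\mathbf X'\|/\|\mathbf X\|$, Property 2 holds with $L=4/\chi_0$. The random set captures a fraction of the maximum weight that lies in $[0,1]$ and has mean $\beta$. This fraction is at least $1-\zeta$ with probability at least $\beta-1+\zeta$. Decoys and oversized sets are exponentially rare, so Property 1 holds with $\delta=(\beta-1+\zeta)/2$ for large $N$.

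*Regular slots.* Suppose $\chi>\chi_0/2$. A random set $S$, or the empty set replacing it, can displace full only if
$$\sum_lX_ls_l(\mathbf 1_{\{l\notin S\}}-\rho)<\rho\alpha\|\mathbf X\|.$$
Given the past, the summands are independent and have ranges of length $X_l$. The mean of the sum is at least $(1-\beta-\rho)\chi_0\sqrt N\|\mathbf X\|/4$. By Hoeffding's inequality, the event has exponentially small probability, uniformly in $\mathbf X$.

Call a slot *regular* if all of the following hold:

- No decoy is selected, and an incumbent full is not displaced.
- At least $(\lambda/2+2d)N$ packets arrive.
- The incumbent and the candidate, unless equal to full, each contain at most $(\lambda/2+d)N$ good links.

Every reachable schedule other than full has at most $\lambda N$ links. Also, the current channel is independent of the incumbent and of the random set. Hence, given any past, a slot is irregular with probability at most $dq+e^{-c_1N}$, where $c_1>0$ does not depend on $q$. Set $q=e^{-c_1N/2}$, so that this probability is at most $2dq$. In a regular slot that does not use full, $\|\mathbf X\|_1$ grows by at least $dN$.

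*The value of $\theta$.* In the frozen chain, full is acquired with probability at least $q/2$ per slot, and lost with probability at most $2dq$. Its stationary probability is therefore at least $1-4d$. Since $\Upsilon(\mathbf X)=\|\mathbf X\|_1/2$,
$$\mathbf X\cdot\bar{\mathbf D}(\mathbf X)\ge(1-4d)\Upsilon(\mathbf X)-2dq\|\mathbf X\|_1\ge(1-5d)\Upsilon(\mathbf X).$$
So $\mathbf a\in(\theta-\epsilon)\Gamma$ with $\epsilon=d$.

*Balanced states are frequent.* Suppose, for a contradiction, that $Q\le q^{-1/4}$, and pass to a stationary regime. Let $m=\lceil q^{-1/2}\rceil$. With probability $1-o(1)$, slots $0,\dots,2m-1$ are regular and $\|\mathbf X(m)\|_1\le dm$. On this event, full is used at some time before $m$, and hence throughout slots $m,\dots,2m-1$.

Let $S_{l,j}$ be the sum of $A_l-s_l$ over the last $j$ of these slots. On the same event,
$$X_l(2m)\le\max\Big\{X_l(m)+S_{l,m},\ 1+\max_{0\le j\le m}S_{l,j}\Big\}.$$
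The increments are independent and bounded, with mean $-3d$. By Hoeffding's inequality, $S_{l,m}\le-dm$ for all $l$ with probability $1-o(1)$. The same inequality bounds the second moment of $1+\max_jS_{l,j}$ in terms of $d$ alone.

Markov's inequality and the arrivals in the last slot now show that, for a constant $C_1=C_1(d)$, the event
$$\|\mathbf X\|\le C_1\sqrt N,\qquad\|\mathbf X\|_1\ge dN\tag{11}$$
has stationary probability at least $1/2$. Fix $\chi_0=d/(C_1+1)$.

*Long excursions.* For $1\le j\le1/(4q)$, let $\mathcal E_j$ be the event that:

- $\mathbf X(-j)$ satisfies (11);
- in slot $-j$, a decoy is adopted and at least $dN$ packets arrive;
- slots $-j+1,\dots,-1$ are regular and contain no proposal of full.

A decoy has maximum weight, so the second condition has conditional probability at least $dq/4$. After $i\ge1$ slots of this pattern, $\|\mathbf X\|_1\ge dNi$ and $\|\mathbf X\|\le(C_1+i)\sqrt N$. Thus $\chi\ge\chi_0$, and the next slot breaks the pattern with probability at most $2q$. It follows that $\mathbb P(\mathcal E_j)\ge dq/16$.

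The events $\mathcal E_j$ are disjoint, since regular slots contain no decoy. Therefore
$$\mathbb E\|\mathbf X(0)\|_1\ge\sum_{j\le1/(4q)}dNj\cdot\frac{dq}{16}=\Omega(N/q).$$
This contradicts $Q\le q^{-1/4}$. Hence $Q>e^{c_1N/8}$. $\square$

## APPENDIX B: LEMMAS

**Lemma 1.** *The solution of (5) satisfies $\|\mathbf h_{\mathbf X}(\omega)\|\le G(\tau+T)$, and*
$$|F_{\mathbf X}(\omega)-F_{\mathbf X'}(\omega)|\le3G\Lambda\tau(\tau+T)\|\mathbf X-\mathbf X'\| .$$

*Proof.* Write $\operatorname{osc}\mathbf y$ for the diameter of the range of a function $\mathbf y$. Suppose that $\mathbf u-P_{\mathbf X}\mathbf u-\mathbf y$ is constant. Couple two frozen chains by first merging their channels, and then using (2) at the next marked slot. If $S$ is their meeting time, then
$$\mathbf u(\omega)-\mathbf u(\omega')=\mathbb E\sum_{k<S}\big(\mathbf y(\omega_k)-\mathbf y(\omega'_k)\big).$$
Hence
$$\operatorname{osc}\mathbf u\le(\tau+T)\operatorname{osc}\mathbf y.\tag{12}$$
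For two states with the same channel, $\tau+T$ may be replaced by $\tau$. Since $\operatorname{osc}\mathbf D\le G$, we obtain the first claim, and also
$$\|\mathbf h_{\mathbf X}(\mathbf s,\mathbf I)-\mathbf h_{\mathbf X}(\mathbf s,\mathbf I')\|\le G\tau.\tag{13}$$

For $\mathbf X=0$, the second claim follows from the first. Otherwise, put $x=\|\mathbf X-\mathbf X'\|/\|\mathbf X\|$. The numerator of $\varphi$ is $G$-Lipschitz in $\mathbf X$. Its denominator is $2G$-Lipschitz and at least $\alpha\|\mathbf X\|$. Since $|\varphi|\le1$, replacing $\mathbf X$ by $\mathbf X'$ changes $\varphi$ by at most $3Gx/\alpha$. Together with Property 2, this gives
$$d_{TV}\big(K_{\mathbf X,\mathbf s}(\mathbf I,\cdot),K_{\mathbf X',\mathbf s}(\mathbf I,\cdot)\big)\le\Lambda x .$$

The kernels $P_{\mathbf X}$ and $P_{\mathbf X'}$ move the channel in the same way. By (13), the function $\mathbf y=(P_{\mathbf X'}-P_{\mathbf X})\mathbf h_{\mathbf X}$ therefore has norm at most $\Lambda xG\tau$ everywhere.

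For $\mathbf u=\mathbf h_{\mathbf X'}-\mathbf h_{\mathbf X}$, equation (5) shows that $\mathbf u-P_{\mathbf X'}\mathbf u-\mathbf y$ is constant. As $\mathbf u(\omega_*)=0$, (12) yields $\|\mathbf u\|\le2\Lambda xG\tau(\tau+T)$. The claim follows from
$$F_{\mathbf X'}-F_{\mathbf X}=(\mathbf X'-\mathbf X)\cdot\mathbf h_{\mathbf X'}+\mathbf X\cdot\mathbf u$$
and $\Lambda\tau\ge1$. $\square$

**Lemma 2.** *In the stationary two-link system, (10) holds with probability at least $7/8$, for an absolute constant $C_0$.*

*Proof.* Assume $3000r<1$, and define
$$W_1=(X_1-Z)^+,\qquad W_2=((1-3000r)Z-X_1)^+ .$$
In one slot, $Z$ rises by at most $0.03$ and falls by at most $0.12$. Each $W_i$ changes by at most 9.

Consider a block of $n=\lceil C_2/r\rceil$ slots from any state, where $C_2$ is a large constant. The expected number of slots in each channel state is $n/4+O(1/r)$. Call a slot *spoiled* if it precedes the first renewal, or lies between a proposal of top and the next renewal. The expected number of spoiled slots is at most $n/50+2/r$.

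Suppose $W_1\ge18n$ initially. Throughout the block, $p=0$ and link 1 wastes no service. Every unspoiled slot uses a loaded schedule. For large $C_2$, the expected change of $W_1$ is at most
$$0.75n+0.12n-8(n/4-n/50)+O(1/r)\le-n/10 .$$

Suppose instead that $W_2\ge18n$ initially. By (6), $p\ge750r$ throughout the block. In each $gb$ slot, a loaded incumbent is therefore replaced by alt with probability at least $600r$.

Between two such replacements, link 1 must change state or mid must be proposed. Their expected number is thus at most $1+(r+\delta)n\le3rn$. It follows that the expected number of $gb$ slots using a loaded schedule is at most $n/200+\delta n+1$.

In state $gg$, link 1 has rate at most 2 in unspoiled slots and at most 3 in spoiled ones. Its expected total service is therefore at most
$$n/2+n/50+8(n/200+\delta n)+O(1/r)\le0.6n+O(1/r).$$
So the expected change of $W_2$ is at most $(0.03+0.6-0.75)n+O(1/r)\le-n/10$.

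For either $W=W_i$, we have $\mathbb EW<\infty$. Hence $W(n)^2-W(0)^2$ is integrable, and by stationarity it has mean zero. This gives
$$0\le81n^2+2(18n)(9n)-\frac n5\,\mathbb E\big[W\mathbf 1_{\{W\ge18n\}}\big].$$
Thus $\mathbb EW_i=O(1/r)$. Since $-W_1\le Y\le3000rZ+W_2$, Markov's inequality completes the proof. $\square$

**Lemma 3.** *If a run starts with $X_2\ge1$, then $n_{\rm lo}-n_{\rm hi}\ge-8$. If it also starts in state $gg$ and (10) holds, then*
$$n_{\rm lo}-n_{\rm hi}\ge\frac cr\min\Big\{1,\frac1{r^2Z}\Big\}-8 .$$

*Proof.* Run two copies, with incumbents lo and hi. Give them the same channels, arrivals and candidates. Use the same independent uniform variables $U_j$ for their decisions, adopting a candidate when $U_j\le f(\varphi)$.

Let $\mathbf X^{\rm lo}$ and $\mathbf X^{\rm hi}$ be the queue trajectories obtained by keeping the respective schedule for the whole run. These do not depend on the $U_j$. Each copy follows its trajectory until its schedule is removed. Proposals of top or mid remove both schedules or neither. A proposal of alt removes a schedule when $U_j$ is at most the corresponding value $p^{\rm lo}$ or $p^{\rm hi}$.

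*The first claim.* Let $J$ be the first slot in which link 1 wastes service on the hi trajectory, with $J=\infty$ if there is none. At the start of a slot $j\le J$ preceded by $m$ slots in state $gg$,
$$X_1^{\rm lo}-X_1^{\rm hi}=2m,\qquad0\le X_2^{\rm lo}-X_2^{\rm hi}\le8m.\tag{14}$$
If $p^{\rm lo}>0$, then $X_1^{\rm lo}/X_2^{\rm lo}<\kappa<1/4$. In that case (14) gives $X_1^{\rm hi}/X_2^{\rm hi}\le X_1^{\rm lo}/X_2^{\rm lo}$. Thus $p^{\rm hi}\ge p^{\rm lo}$ through slot $J$. So hi can outlast lo only if lo is removed in a $gb$ slot after $J$.

For $j>J$ we have $X_1^{\rm hi}(j)=A_1(j-1)$, which is zero with probability $1/4$. Each further $gb$ slot therefore removes hi with conditional probability at least $1/8$. A $gb$ slot is followed by a $gg$ interval with probability at most $r$, and such an interval has mean length at most $1/r$. Hence the expected number of $gg$ slots that use hi after lo has been removed is at most 8. This proves the first claim.

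*The second claim.* Let $k=\lceil1/r\rceil$. By the preceding bound, it suffices to show that lo outlasts hi by $k$ slots in state $gg$ with probability at least $c\min\{1,1/(r^2Z)\}$. Below, $X_1$, $Y$ and $Z$ without superscripts denote values at the start of the run.

Put $n=\lceil(80+3C_0)/r\rceil$, so that $0.4n\ge16k+C_0/r$. Consider the event that, for some $m\in[n,2n]$ and $k'\in[k,2k]$:

- the run begins with $m$ slots in $gg$, then $k'$ slots in $gb$, then $k$ slots in $gg$;
- neither top nor mid is proposed in these slots;
- link 1 receives at least $m/2$ packets in the first $m$ slots, and none in the slot before the last of the $k'$ slots.

This event has probability at least a constant. Indeed, there are order $r^{-2}$ choices of $(m,k')$, each of probability at least $cr^2$. Fix channels, arrivals and candidates in this event.

In each of the $k'$ slots in state $gb$,
$$X_1^{\rm lo}\ge X_1+m/2-16k,\qquad Z\le Z^{\rm lo}\le Z+m/10 .$$
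By (10), $Y^{\rm lo}\le Y-0.4m+16k\le C_0rZ$. So (6) gives $p^{\rm lo}\le C_0r\le1/4$. Thus lo survives all these slots with probability at least $(1-C_0r)^{2k}\ge c$.

Condition on its survival. The $U_j$ remain independent, and in each of these slots $U_j\le p^{\rm hi}$ with probability at least $p^{\rm hi}-p^{\rm lo}$. There are two cases.

If $J$ precedes the last $gb$ slot, then $X_1^{\rm hi}=0$ and $p^{\rm hi}=1/2$ in that slot. So hi is removed with probability at least $1/4$.

Otherwise, (14) holds in all $k'$ slots, and also $X_1^{\rm hi}\le X_1-m$. Since $Z^{\rm lo}-0.08m\le Z^{\rm hi}\le Z^{\rm lo}$, we obtain
$$Y^{\rm hi}\ge Y+0.92m\ge m/2,\qquad Y^{\rm hi}\ge Y^{\rm lo}+m .$$
It follows that $v^{\rm hi}-v^{\rm lo}\ge m/(2Z^{\rm lo})$. By (6),
$$p^{\rm hi}-p^{\rm lo}\ge\frac{m}{8(Z+m)}\ge\frac1{16}\min\Big\{1,\frac1{rZ}\Big\}.$$
There are at least $1/r$ such slots. So hi is removed with probability at least $c\min\{1,1/(r^2Z)\}$.

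In either case, when hi is removed, lo is still used in the following $k$ slots in state $gg$. This proves the second claim. $\square$
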